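# A Setup-Counting Proof that Production Planning with Remanufacturing Is NP-Hard under Stationary Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Golany, and Yu showed that production planning with remanufacturing and disposal is NP-hard when all costs are concave and stationary. We give a simpler proof, which only counts setups. It needs no variable processing costs, no exchange argument, and no integrality of the plan, and its cost functions are the same for every instance. We also show that finding an optimal plan is NP-hard when new items are stored for free and the other four costs all equal any one fixed, nonlinear, nonnegative concave function that vanishes at zero.

**Keywords:** production planning; remanufacturing; computational complexity

## 1. INTRODUCTION

A manufacturer must meet known demands for one product over a finite horizon, without backlogging. Known quantities of used items come back in each period, and each such item can be remanufactured, disposed of, or stored. Demand is met by remanufactured items and by items produced from scratch, both of which can be stored as new items. The aim is to find a plan of least total cost.

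Without returns, and with setup-linear production costs and linear holding costs, this is the problem that Wagner and Whitin [9] solved in polynomial time. Florian, Lenstra, and Rinnooy Kan [2] showed that production capacities make it NP-hard. Golany, Yang, and Yu [4] proved NP-hardness for the problem with remanufacturing and concave costs. Yang, Golany, and Yu [10, Theorem 1] strengthened this to stationary costs, and theirs is the theorem that we reprove.

For a model without disposal, van den Heuvel [8] obtained NP-hardness under stationary costs by a reduction from PARTITION, which Sim [7] presents again. This reduction also yields the theorem of [10], and it is the simplest earlier one known to us. Among later results, Retel Helmrich et al. [6] established NP-hardness for both separate and joint setups, and Arulselvan, Akartunalı, and van den Heuvel [1] showed that lot-sizing with remanufacturing has no fully polynomial approximation scheme unless P = NP.

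Our reduction starts from the arrangement in [10]: the numbers of a SUBSET SUM instance arrive as returns, and the target is a single final demand. The idea of allowing only one setup per period appears in both [8] and [10]. Both proofs also use variable costs to force the remanufactured total to equal the target. Our observation is that this second mechanism can be removed, together with the arguments that support it. Handling the returns already exhausts a budget of one setup per period. Nothing is left for production, so material conservation alone fixes the remanufactured total.

Section 2 states the model. Section 3 gives the proof and compares it with the earlier ones. Section 4, on which the proof does not depend, treats other concave functions, and Section 5 concludes.

## 2. THE FORMULATION

We keep the notation of [10]. For each period $t=1,\ldots,T$:

- $B_t$ and $D_t$ are the given numbers of returned and demanded items;
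- $x_t$, $z_t$, and $v_t$ are the quantities produced, remanufactured, and disposed of, at costs $P_t(x_t)$, $R_t(z_t)$, and $S_t(v_t)$;
- $u_t$ and $y_t$ are the used-item and new-item inventories at the end of the period, held at costs $W_t(u_t)$ and $H_t(y_t)$ when $t<T$.

The starting and ending inventories $u_0,y_0,u_T,y_T$ are given. All cost functions vanish at zero, and all except possibly $S_t$ are nonnegative. The problem is

$$\min\ \sum_{t=1}^{T}\bigl(P_t(x_t)+R_t(z_t)+S_t(v_t)\bigr)+\sum_{t=1}^{T-1}\bigl(W_t(u_t)+H_t(y_t)\bigr) \tag{1}$$

subject to

$$u_t+v_t+z_t=u_{t-1}+B_t \qquad \forall\, t=1,\ldots,T, \tag{2}$$

$$y_{t-1}+x_t+z_t=y_t+D_t \qquad \forall\, t=1,\ldots,T, \tag{3}$$

$$u_t,v_t,x_t,y_t,z_t\ge 0 \qquad \forall\, t=1,\ldots,T. \tag{4}$$

A *plan* is a real solution of (2)–(4). Our proofs apply unchanged if plans are required to be integral. When all cost functions are concave on $[0,\infty)$, this is the concave-cost production and remanufacturing planning problem (CPRP). It is *stationary* when the cost functions do not depend on $t$.

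We write $\delta$ for the unit setup cost: $\delta(0)=0$ and $\delta(q)=1$ for $q>0$. This function is concave on $[0,\infty)$.

## 3. COMPLEXITY OF THE STATIONARY CASE

### 3.1. The Reduction

The only outside result that we use is the NP-completeness of SUBSET SUM [3]: given positive integers $a_1,\ldots,a_N$ and $A$, decide whether $\sum_{t\in\mathcal S}a_t=A$ for some $\mathcal S\subseteq\{1,\ldots,N\}$.

THEOREM 1: The stationary CPRP is NP-hard, even when the starting and ending inventories are zero and the costs are fixed as

$$P_t=R_t=S_t=\delta,\qquad W_t(u)=2u,\qquad H_t=0.$$

PROOF: Given an instance of SUBSET SUM, let $T=N$, let $B_t=a_t$ for every $t$, and let the only nonzero demand be $D_N=A$. This takes polynomial time. The cost of period $t$ is

$$\delta(x_t)+\delta(z_t)+\delta(v_t)+2u_t .$$

We claim that the required subset exists if and only if some plan costs at most $N$.

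The *if* part: Take a plan of cost at most $N$. A period that remanufactures or disposes of anything costs at least 1. A period that does neither has $u_t\ge a_t\ge1$ by (2), and costs at least 2. Since there are $N$ periods, each must pay for exactly one remanufacturing or disposal setup and for nothing else. That is, $x_t=u_t=0$ and $v_tz_t=0$ for every $t$. Now (2) reads $v_t+z_t=a_t$, so $z_t\in\{0,a_t\}$. Summing (3) gives $\sum_t z_t=A$. Hence $\mathcal S=\{t:z_t>0\}$ is the required subset.

The *only if* part: Given $\mathcal S$, remanufacture the returns of the periods in $\mathcal S$ on arrival, and dispose of all other returns on arrival. The $A$ remanufactured items wait at no cost and meet the demand in period $N$. Each period pays one setup, so the plan costs $N$. □

### 3.2. Comparison with the Earlier Proofs

Table 1 sets the three reductions side by side. We describe the proof of [8] in the form given in [7, Theorem 2.2]. There the $a_t$ are demands, and $A=\frac12\sum_t a_t$ used items arrive in the first period.

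**Table 1.** Three reductions with stationary costs.

| | Yang et al. [10] | van den Heuvel [8] | Theorem 1 |
|---|---|---|---|
| Production | $2\delta(x)+4x$ | $\delta(x)+x$ | $\delta(x)$ |
| Remanufacturing | $\delta(z)+3z$ | $\delta(z)$ | $\delta(z)$ |
| Disposal | $\delta(v)$ | not in the model | $\delta(v)$ |
| Used-item holding | $2u$ | $0$ | $2u$ |
| New-item holding | $y/(2NA)$ | $3y$ | $0$ |
| Cost threshold | $N+3A+\frac12$ | $N+A$ | $N$ |
| Separate bound on variable costs | yes | yes | no |
| Exchange argument | no | yes | no |
| Argues with whole units | yes | yes | no |

The proof in [10] bounds the variable costs below by $3A$ and the cost of handling the returns below by $N$. It then shows that missing either bound costs at least one more unit. The new-item holding cost is scaled to the instance so that its total fits inside this gap.

The proof in [7, 8] first shows, by postponing a unit of output, that an optimal plan stores no new items. Only then must every period pay a setup. It next accounts for a variable production cost of $A$, and finally counts setups. In return, it applies to a model without disposal, which Theorem 1 does not address.

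Of all these steps, our proof keeps only the count, and applies it directly to an arbitrary plan.

## 4. OTHER CONCAVE COST FUNCTIONS

The setup cost matters above because it penalizes splitting a batch. Every nonlinear concave cost does the same once the batch is large enough. This is a variant of the classical strict subadditivity of strictly concave functions (see, e.g., [5, Lemma 2.1]), and we prove the form that we need.

PROPOSITION 1: Fix a concave function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ that is not linear. Finding an optimal plan is NP-hard when $P_t=R_t=S_t=W_t=g$ and $H_t=0$ for every $t$.

PROOF: Being concave and nonnegative on $[0,\infty)$, the function $g$ is nondecreasing. Fix a positive integer $M$ such that $g$ is not linear on $[0,M]$. For $q\ge M$, the function $p\mapsto g(p)-(p/q)g(q)$ is concave on $[0,q]$, vanishes at both ends, and is not identically zero. It is therefore positive throughout the interior:

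$$g(p)>\frac pq\,g(q)\qquad\text{whenever } 0<p<q \text{ and } q\ge M. \tag{5}$$

In particular, $g(p)>0$ for all $p>0$. Summing (5) over the parts also shows that splitting $q\ge M$ into two or more positive parts costs more than $g(q)$.

Use the returns and demands of Theorem 1 multiplied by $M$, again with zero starting and ending inventories. The plans form a nonempty polytope, so the concave objective attains its minimum. Call a plan *unsplit* if, in every period, $x_t=0$ and exactly one of $u_t,v_t,z_t$ is positive. By (2) and the preceding paragraph, the cost of period $t$ satisfies

$$g(x_t)+g(u_t)+g(v_t)+g(z_t)\ \ge\ g(u_{t-1}+Ma_t)\ \ge\ g(Ma_t), \tag{6}$$

and only an unsplit plan can make the first inequality an equality in every period.

If the SUBSET SUM instance has a solution, then the plan from the *only if* part of Theorem 1, multiplied by $M$, costs $\sum_t g(Ma_t)$. By (6), every optimal plan is then unsplit.

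Conversely, suppose that an unsplit plan exists. Cut the horizon after each period with $u_t=0$. Within each resulting block, all returns are carried to the last period, where they are either all remanufactured or all disposed of. Summing (3) gives $\sum_t z_t=MA$, so the periods in the remanufactured blocks solve the SUBSET SUM instance.

Thus SUBSET SUM is decided by checking whether any one optimal plan is unsplit. □

When $g$ is linear, the problem is a linear program, so the assumption of nonlinearity cannot be dropped unless P = NP.

## 5. CONCLUDING REMARKS

The NP-hardness of the stationary CPRP follows from a single count: with a budget of one setup per period, nothing can be produced and no batch of returns can be split. The hard instances have only unit setup costs and linear holding costs, so they belong to the setup-linear class for which [10] gives an integer programming formulation. For integer data, the dynamic program of [10] solves these instances in pseudopolynomial time. Theorem 1 therefore cannot be improved to strong NP-hardness unless P = NP.
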